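# Optimizing Conditional Value-at-Risk of Black-Box Functions with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies *Bayesian optimization* (BO) of the *conditional value-at-risk* (CVaR) of a black-box function of an $m$-dimensional design and an $n$-dimensional environment. Known regret bounds involve the information gain of the joint space, and under a Matérn prior of smoothness $\nu$ they grow as $T^{(\nu+m+n)/(2\nu+m+n)}$. We give two algorithms, Tail-UCB and Tail-TS, whose Bayesian regret is $\tilde O(\sqrt T)$ in every dimension. This holds for every environmental distribution if $\nu\ge2$, and for every $\nu>0$ if the distribution has finite support or a bounded density. The proof rests on a bound for arbitrary kernels, in which the information gain of the design alone, divided by the risk level, replaces the joint information gain. We show that this general bound is tight up to logarithmic factors.

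## 1 Introduction

A portfolio, a hull shape or a controller is often tuned in a simulator and then used under conditions that nobody controls. Its performance is a black-box function $f(x,W)$ of a design $x\in\mathbb X\subset\mathbb R^m$ and a random environment $W\in\mathbb W\subset\mathbb R^n$. A risk-averse user may maximize its CVaR, which is the mean of the worst $\alpha$-fraction of outcomes [5].

Nguyen, Dai, Low and Jaillet [11] gave the first regret guarantees for this problem. Their algorithms CV-UCB and CV-TS have regret $O(\sqrt{T\gamma_T\log(|\mathbb X||\mathbb W|T)})$ after $T$ queries, where $\gamma_T$ is the maximum information gain on $\mathbb X\times\mathbb W$. This bound pays for learning $f$ at every design and in every environment. For a Matérn-5/2 kernel with $m+n=6$, as in several of their experiments, it has order $T^{17/22}$ on finely discretized domains. We work in their model and avoid both costs.

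First, we remove the cost of learning the environment. We draw each environmental query from a tail distribution and control the posterior fluctuation of CVaR itself. For every kernel, the regret is then
$$O\Big(\sqrt{\alpha^{-1}\,T\,\gamma_T^{\mathbb X}\,\log|\mathbb X|\,\log T}\Big),$$
where $\gamma_T^{\mathbb X}$ is the information gain with the environment held fixed (Theorem 2). The same algorithm also satisfies half the bound of CV-TS. Theorem 1 is a high-probability counterpart, and Theorem 4 is a nearly matching lower bound.

Second, we remove the cost of learning poor designs. Under Matérn priors, the designs with nearly optimal CVaR occupy only a few small cubes. This yields our main result, a Bayesian regret of $\tilde O(\sqrt T)$ with only logarithmic dependence on $|\mathbb X|$ (Theorem 3 and Corollary 1).

**Related works.** Later guarantees for CVaR retain the factor $\sqrt{T\gamma_T}$. Inatsu [7] randomizes the confidence parameter to remove a factor $\sqrt{\log T}$ from the expected regret of a recommended design. Margraf et al. [10] allow unknown hyperparameters. Posterior sampling for a distributionally robust mean is analyzed in [12], also through $\gamma_T$.

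For BO without an environment, Scarlett [15] proved an $\Omega(\sqrt T)$ lower bound for smooth one-dimensional priors. Iwazaki [8] and Takeno and Iwazaki [17] obtained high-probability $\tilde O(\sqrt T)$ bounds for smooth kernels by localizing the information gain, which builds on the partitioning idea of [9]. Zheng [21] obtained such bounds in expectation for $\nu>2$ by counting the cells that contain near-optimal points. Section 4.3 follows this localization strategy. The new difficulties are that CVaR is not Gaussian, need not be differentiable and is never observed, and that the environmental queries need not localize. Our treatment of Thompson sampling is modeled on the information-theoretic analysis of [14].

## 2 Background

### 2.1 Conditional Value-at-Risk

As in [11], the sets $\mathbb X$ and $\mathbb W$ are finite, $W$ has a known mass function $p>0$, and $\alpha\in(0,1)$. Continuous domains are treated in Corollary 1. For a function $g$, let $v_g(x;\alpha')$ be the $\alpha'$-quantile of $g(x,W)$, and let
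$$c_g(x)\triangleq\frac1\alpha\int_0^\alpha v_g(x;\alpha')\,d\alpha'.$$
Define the set of *tail densities* and the corresponding averages by
$$\mathcal Q\triangleq\Big\{q:\mathbb W\to[0,1/\alpha]\ :\ \sum_wp(w)q(w)=1\Big\},\qquad g(x,q)\triangleq\sum_wp(w)q(w)g(x,w).$$
Then
$$c_g(x)=\min_{q\in\mathcal Q}g(x,q).\tag{1}$$
A minimizer $q_{g,x}$ is obtained by sorting the values $g(x,w)$ and filling the smallest ones first. All ties are broken by fixed rules. By (1), adding a function $b(x)$ to $g$ adds $b(x)$ to $c_g(x)$.

### 2.2 Bayesian Optimization of CVaR and Gaussian Processes

**BO of CVaR.** At iteration $t=1,\dots,T$, where $T\ge2$, the learner selects $(x_t,w_t)$ and observes $f(x_t,w_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $x_*$ maximize $c_f$. The instantaneous, cumulative and Bayesian regrets are
$$\Delta_t\triangleq c_f(x_*)-c_f(x_t),\qquad R_T\triangleq\sum_{t\le T}\Delta_t,\qquad R_T^{\rm Bayes}\triangleq\mathbb E R_T.$$

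**Gaussian process (GP).** The function $f$ is a centered GP with a known kernel $\kappa$ and variances at most 1. We write $\mathbb E_{t-1}$, $P_{t-1}$ and $\mathrm{Var}_{t-1}$ for conditioning on the first $t-1$ iterations, and $\sigma^2_{t-1}(x,w)$ for the posterior variance of $f(x,w)$. Define
$$\gamma_T\triangleq\max_{z_1,\dots,z_T\in\mathbb X\times\mathbb W}\tfrac12\log\det\big(I+\sigma^{-2}[\kappa(z_i,z_j)]_{i,j}\big).$$
The *design information gain* $\gamma_T^{\mathbb X}\le\gamma_T$ is the same maximum over sequences whose points all have the same $w$. For Matérn kernels on the unit cube, $\gamma_T=\tilde O(T^{(m+n)/(2\nu+m+n)})$ and $\gamma_T^{\mathbb X}=\tilde O(T^{m/(2\nu+m)})$ [20]. By [16, Lemmas 5.3 and 5.4], every query sequence satisfies
$$\sum_{t\le T}\sigma_{t-1}^2(x_t,w_t)\le C_1\gamma_T/4,\qquad C_1\triangleq8/\log(1+\sigma^{-2}).\tag{2}$$

## 3 BO Algorithms with Tail Sampling

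Both algorithms select a design $x_t$ and a tail density $q_t$, and then draw $w_t$ at random. Let
$$\bar c_{t-1}(x)\triangleq\mathbb E_{t-1}c_f(x),\qquad s^2_{t-1}(x,q)\triangleq\mathrm{Var}_{t-1}f(x,q),\qquad\hat s_{t-1}(x)\triangleq\max_{q\in\mathcal Q}s_{t-1}(x,q)\le1.$$

---
**Algorithm 1** Tail-UCB and Tail-TS

For $t=1,\dots,T$:

1. **Tail-UCB.** With $\beta\triangleq2\log(2|\mathbb X|T/\delta)$, select $x_t\in\arg\max_x\ \bar c_{t-1}(x)+\beta^{1/2}\hat s_{t-1}(x)$ and $q_t\in\arg\max_qs_{t-1}(x_t,q)$.

   **Tail-TS.** Draw independent posterior samples $f'$ and $f''$. Select $x_t\in\arg\max_xc_{f'}(x)$ and $q_t=q_{f'',x_t}$.
2. Draw $w_t=w$ with probability $p(w)q_t(w)$.
3. Query $(x_t,w_t)$ and update the posterior.

---

### 3.1 Selection Strategy of $x_t$

The index of CV-UCB is the CVaR of a pointwise confidence bound, so it stays large while individual function values are uncertain. The width of Tail-UCB involves only tail averages, which can be known accurately much earlier. Computing it means maximizing a convex quadratic over $\mathcal Q$, and we make no claim that this is efficient. Tail-TS selects $x_t$ by the same rule as CV-TS.

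### 3.2 Selection Strategy of $w_t$

The algorithms of [11] query a *lacing value*, an environment whose confidence interval contains that of a quantile. We replace it by a random draw, which makes the observation an unbiased measurement of $f(x_t,q_t)$. For Tail-TS this costs one extra posterior sample on $\{x_t\}\times\mathbb W$ and one sort. Tail-TS has no tuning parameter and does not use $T$.

## 4 Theoretical Analysis

The regret of both algorithms is controlled by the variances
$$\zeta_t\triangleq s^2_{t-1}(x_t,q_t)\le1.$$
To bound their sum, we compare $f$ with a GP that is independent across environments.

**Definition 1.** A family $(k_w)_{w\in\mathbb W}$ of kernels on $\mathbb X$ *dominates* $\kappa$ if, for all $u:\mathbb X\times\mathbb W\to\mathbb R$,
$$\mathrm{Var}\sum_{x,w}p(w)u(x,w)f(x,w)\le\sum_wp(w)\sum_{x,x'}u(x,w)k_w(x,x')u(x',w).$$

By Jensen's inequality, the *slices* $k_w(x,x')=\kappa(x,w;x',w)$ always dominate $\kappa$. Section 4.3 uses a sharper family. Given feature maps $\varphi_w$ of $k_w$ and $\delta\in(0,1)$, put
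$$\lambda\triangleq\sigma^2+6+2\log\frac T\delta,\qquad G_t(w)\triangleq I+\frac1\lambda\sum_{i\le t}q_i(w)\varphi_w(x_i)\varphi_w(x_i)^\top,$$
$$\Lambda_T\triangleq\sum_wp(w)\log\det G_T(w).$$
The value of $\Lambda_T$ does not depend on the choice of feature maps. The next two lemmas are proved in Appendices A and B.

**Lemma 1** (From tail variances to design information)**.** Let $(x_t,q_t)\in\mathbb X\times\mathcal Q$ be selected by any adaptive rule, and let $w_t$ be drawn as in Algorithm 1. For every dominating family,
$$\sum_{t\le T}\zeta_t\le2\lambda\Lambda_T/\alpha$$
with probability $\ge1-\delta$. In particular, $\delta=1/T$ gives $\mathbb E\sum_t\zeta_t\le2\lambda\,\mathbb E\Lambda_T/\alpha+1$.

**Lemma 2.** In the setting of Lemma 1:

(a) For the slices, $\Lambda_T\le4\gamma_T^{\mathbb X}$.

(b) $\mathbb E\sum_t\zeta_t\le C_1\gamma_T/4$. Moreover, $\sum_t\zeta_t\le C_1\gamma_T/2+2\log(1/\delta)$ with probability $\ge1-\delta$.

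### 4.1 Tail-UCB

Under the posterior, $f$ is an affine image of a standard Gaussian vector $Z$. Hence (1) takes the form
$$c_f(x)=F(Z)\triangleq\min_{q\in\mathcal Q}\big(a_q+\langle g_q,Z\rangle\big),\qquad\|g_q\|=s_{t-1}(x,q).\tag{3}$$
Thus $F$ is $\hat s_{t-1}(x)$-Lipschitz. Gaussian concentration [4] states that $P(|F-\mathbb EF|>aL)\le2e^{-a^2/2}$ for $L$-Lipschitz $F$. Let
$$e_t\triangleq\max_x\big(|c_f(x)-\bar c_{t-1}(x)|-\beta^{1/2}\hat s_{t-1}(x)\big)_+.$$
A union bound, the inequality $\hat s_{t-1}\le1$ and the choice of $(x_t,q_t)$ give
$$P(e_t>a)\le(\delta/T)\,e^{-a^2/2}\quad(a\ge0),\qquad\Delta_t\le2\sqrt{\beta\zeta_t}+2e_t.\tag{4}$$
With probability $\ge1-\delta$ all $e_t$ vanish, and then $R_T\le2\sqrt{\beta T\sum_t\zeta_t}$. Lemmas 1 and 2 now give the following theorem.

**Theorem 1.** For every kernel, with probability $\ge1-3\delta$, Tail-UCB satisfies
$$R_T\le2\sqrt{\beta T\min\Big\{\frac{8\lambda\gamma_T^{\mathbb X}}{\alpha},\ \frac{C_1\gamma_T}2+2\log\frac1\delta\Big\}}.$$

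### 4.2 Tail-TS

Tail-TS explores a typical tail density instead of the most uncertain one. This suffices because CVaR is concave in $f$. Let
$$\tilde s^2_{t-1}(x)\triangleq\mathbb E_{t-1}\,s^2_{t-1}(x,q_{f,x}).$$
Since $f''$ is conditionally independent of $x_t$, we have $\mathbb E_{t-1}\zeta_t=\mathbb E_{t-1}\tilde s^2_{t-1}(x_t)$. The next lemma applies known one-sided concentration for concave functions [3, 13] to CVaR. A short proof is in Appendix C.

**Lemma 3.** For every $x$ and every event $E$ determined by $f$ with $P_{t-1}(E)>0$,
$$\mathbb E_{t-1}[c_f(x)\mid E]-\bar c_{t-1}(x)\le\tilde s_{t-1}(x)\sqrt{2\log(1/P_{t-1}(E))}.$$
Moreover, $P_{t-1}\big(c_f(x)-\bar c_{t-1}(x)>a\,\tilde s_{t-1}(x)\big)\le e^{-a^2/2}$ for $a\ge0$, and $\mathrm{Var}_{t-1}c_f(x)\le\tilde s^2_{t-1}(x)$.

Given the past, $x_t$ is independent of $f$ and has the same distribution $\pi$ as $x_*$. Lemma 3 and the Cauchy–Schwarz inequality therefore yield
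$$\begin{aligned}\mathbb E_{t-1}\Delta_t&=\sum_x\pi(x)\big(\mathbb E_{t-1}[c_f(x)\mid x_*=x]-\bar c_{t-1}(x)\big)\\&\le\sum_x\pi(x)\,\tilde s_{t-1}(x)\sqrt{2\log(1/\pi(x))}\ \le\ \sqrt{2\log|\mathbb X|\ \mathbb E_{t-1}\zeta_t}.\end{aligned}$$
Summing gives $R_T^{\rm Bayes}\le\sqrt{2T\log|\mathbb X|\ \mathbb E\sum_t\zeta_t}$, to which we apply Lemmas 1 and 2.

**Theorem 2.** For every kernel, with $\lambda=\sigma^2+6+4\log T$, Tail-TS satisfies
$$R_T^{\rm Bayes}\le\sqrt{2T\log|\mathbb X|\ \min\Big\{\frac{8\lambda\gamma_T^{\mathbb X}}\alpha+1,\ \frac{C_1\gamma_T}4\Big\}}.$$

The second term of the minimum gives at most half the bound of [11, Theorem 2]. The first does not involve the size or dimension of $\mathbb W$, or any regularity of $f$ in $w$.

**Remark 1** (CV-UCB has no such bound)**.** Let $\mathbb X=\{1,2\}$ and $f(2,\cdot)=0$, and let the values $f(1,w)$ be independent standard Gaussians. Let $p$ be uniform with $|\mathbb W|>2T/\alpha$. Here $\gamma_T^{\mathbb X}=\frac12\log(1+T/\sigma^2)$. Run CV-UCB with its nondecreasing parameters $\beta_t$, and work on the confidence event of [11, Lemma 1]. Its upper bound on $f(1,w)$ equals $\beta_t^{1/2}$ at unqueried $w$. It is at least $-\beta_t^{1/2}$ at the queried ones, whose mass is below $\alpha/2$. So CV-UCB always selects design 1. As $|\mathbb W|\to\infty$, $c_f(1)$ tends to a negative constant, and the regret is linear in $T$.

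### 4.3 Square-Root Regret under Matérn Priors

Let $\mathbb X\subset[0,1]^m$ and $\mathbb W\subset[0,1]^n$. Let $\kappa$ be stationary, with spectral density within constant factors of $(1+|\xi|^2)^{-\nu-(m+n)/2}$. This covers Matérn kernels with arbitrary length-scales. In this section and its appendices, constants depend only on $\kappa$ (hence on $\nu,m,n$) and $\sigma$.

Let $\bar p(r)$ be the largest $p$-mass of a closed axis-parallel cube of side $r$, and let $N(r)$ be the least number of such cubes that cover $\mathbb W$. Define
$$\ell\triangleq\log(e|\mathbb X|T),\qquad h(r)\triangleq r^{2\nu}\bar p(r),\qquad A\triangleq\sup_{0<r\le1}\bar p(r)\min\{N(r),\,r^{2\nu-4}\}.$$
The number $A$ measures how unevenly $p$ is spread over its support. It satisfies $1\le A\le|\mathbb W|$, and **$A=1$ for every $p$ when $\nu\ge2$**.

The argument has three steps. **First**, the variances $\zeta_t$ control the squared regrets. **Second**, $\Lambda_T$ is small if the queried designs lie in a few small cubes. **Third**, designs with small regret do lie in a few small cubes. The steps are proved in Appendices D, E and F.

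**Lemma 4.** Tail-TS, and Tail-UCB with $\delta=1/T$, satisfy $\mathbb E\Delta_t^2\le32\,\ell\,\mathbb E\zeta_t+8/T$.

**Lemma 5.** There is a dominating family with the following property. Suppose that $x_1,\dots,x_T$ are covered by $\mathcal N$ cubes, with $x_t$ in one of side $\rho_t\le1$. Then
$$\Lambda_T\le C\ell\,\mathcal N+C\sum_{t\le T}h(\rho_t).$$

**Lemma 6.** There are constants $C_2\ge2$ and $C$ with the following property. Let $\epsilon>0$ and $r\in\{1,\frac12,\frac14,\dots\}$ satisfy $h(r)\ge C_2A\ell\epsilon^2$. Partition $[0,1]^m$ into cubes of side $r$. The expected number of these cubes that contain some $x\in\mathbb X$ with $c_f(x_*)-c_f(x)\le\epsilon$ is at most $C$.

The same function $h$ appears in Lemmas 5 and 6. As a result, $\mathbb E\sum_t\Delta_t^2$ is bounded by half of itself plus a polylogarithmic term (Appendix G). This gives our main theorem.

**Theorem 3.** For all $\nu>0$, all $m,n\ge1$, and all $\mathbb X$, $\mathbb W$, $p$ and $\alpha$ as above, Tail-TS and Tail-UCB with $\delta=1/T$ satisfy
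$$R_T^{\rm Bayes}\ \le\ \Big(T\,\mathbb E\sum_{t\le T}\Delta_t^2\Big)^{1/2}\ \le\ C\sqrt{\frac T\alpha}\ \ell^2\Big(\frac{A\ell^3}\alpha\Big)^{m/(4\nu)}.$$

**Corollary 1** (Continuous domains)**.** Let the design space be $[0,1]^m$, let $W$ take values in $[0,1]^n$, and fix $\alpha$. Suppose that $\nu\ge2$, or that $W$ has finite support, or that $W$ has a bounded density. Run on a grid of mesh polynomial in $1/T$, both algorithms have Bayesian regret
$$O\big(\sqrt T\,(\log T)^{2+3m/(4\nu)}\big)$$
against the best design in $[0,1]^m$.

A deterministic $W$ gives classical BO, so by [15] the exponent $1/2$ cannot be lowered in general.

### 4.4 A Lower Bound for General Kernels

Without structure such as that of Sec. 4.3, the factors $1/\alpha$, $\gamma_T^{\mathbb X}$ and $\log|\mathbb X|$ in Theorem 2 must appear as a product (Appendix H).

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $d,L\ge1$ and $1/\alpha\ge2$ be integers, and let $T\ge\sigma^2dL/\alpha$. There is an instance with
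$$\log|\mathbb X|=L\log(d/\alpha),\qquad\gamma_T^{\mathbb X}\le\tfrac{d+1}2\log(1+T/\sigma^2),$$
on which every algorithm satisfies
$$R_T^{\rm Bayes}\ge\frac{c\,\sigma}{\log(2d/\alpha)}\sqrt{\frac{TdL}\alpha}.$$

For fixed $\sigma$, this matches Theorem 2 up to logarithms of $T$ and $d/\alpha$.

## 5 Conclusion

Drawing the environment from a tail distribution makes the regret of CVaR optimization depend on the information gain of the design alone. Under Matérn priors, localization reduces it further to $\tilde O(\sqrt T)$ in every dimension. The results are theoretical and assume exact posterior computations. We have not determined whether the factor $A$ is necessary when $\nu<2$, or the best powers of $1/\alpha$ and $\ell$ in Theorem 3.

## A Proof of Lemma 1

Let $K$ be the prior covariance matrix on $\mathbb X\times\mathbb W$, and let $\mathbf e_{x,w}$ be the coordinate vectors. Put
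$$X_t=K^{1/2}\mathbf e_{x_t,w_t}\mathbf e_{x_t,w_t}^\top K^{1/2},\qquad u_t=\sum_wp(w)q_t(w)\,\mathbf e_{x_t,w},\qquad D_t=\sum_{i\le t}\mathrm{diag}(u_i).$$
Then $X_t\succeq0$ and $\mathrm{tr}X_t\le1$. Let $\mathcal G_t$ contain the first $t-1$ iterations and $(x_t,q_t)$, and set
$$S_t=\sum_{i\le t}X_i,\qquad\bar S_t=\sum_{i\le t}\mathbb E[X_i\mid\mathcal G_i]=K^{1/2}D_tK^{1/2}.$$
The posterior covariance formula gives
$$\zeta_t=u_t^\top K^{1/2}(I+\sigma^{-2}S_{t-1})^{-1}K^{1/2}u_t.$$

**Step 1: replacing the queries by their distributions.** We use the trace supermartingale of [19], together with the device of [6] for avoiding the dimension. Let $a=1-1/e$ and $Y_t=a\bar S_t-S_t$. Since $e^{-X_t}\preceq I-aX_t$,
$$\log\mathbb E[e^{-X_t}\mid\mathcal G_t]\preceq-a\,\mathbb E[X_t\mid\mathcal G_t].$$
Lieb's theorem implies $\mathbb E\,\mathrm{tr}\,e^{H+X}\le\mathrm{tr}\,e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ [19]. The trace exponential is monotone, so $\mathrm{tr}\,e^{Y_t}$ is a supermartingale.

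Let $L=2+\log(T/\delta)$. Let $\tau$ be the first $t\le T$ at which $Y_t$ has an eigenvalue above $L$, or $T$ if there is none. Optional stopping gives
$$\mathbb E\,\mathrm{tr}(e^{Y_\tau}-I-Y_\tau)\le-\mathbb E\,\mathrm{tr}Y_\tau\le T.$$
The function $e^y-1-y$ is nonnegative, and for $y>L$ it exceeds $e^{L-1}\ge T/\delta$. So with probability $\ge1-\delta$, we have $Y_t\preceq LI$ for all $t\le T$.

On this event, $\frac12\bar S_t\preceq S_{t-1}+(L+1)I$. Since $\lambda=\sigma^2+2(L+1)$,
$$I+\sigma^{-2}S_{t-1}\succeq I+\lambda^{-1}S_{t-1}\succeq\tfrac12(I+\lambda^{-1}\bar S_t).$$
Hence $\zeta_t\le2\Psi_t(K)$, where
$$\begin{aligned}\Psi_t(K)&\triangleq u_t^\top K^{1/2}\big(I+\lambda^{-1}K^{1/2}D_tK^{1/2}\big)^{-1}K^{1/2}u_t\\&=\min_y\big\{(u_t-D_t^{1/2}y)^\top K(u_t-D_t^{1/2}y)+\lambda\|y\|^2\big\}.\end{aligned}$$
The second expression is the ridge regression identity. It shows that $\Psi_t$ is monotone in $K$.

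**Step 2: decoupling the environments.** Definition 1 says that $K\preceq K'$, where $K'$ is block diagonal with blocks $k_w/p(w)$. Take $\varphi_w(x)=k_w^{1/2}\mathbf e_x$. Evaluating $\Psi_t(K')$ block by block gives
$$\zeta_t\le2\sum_wp(w)\,q_t(w)^2\,\varphi_w(x_t)^\top G_t(w)^{-1}\varphi_w(x_t).$$
By the matrix determinant lemma,
$$\frac{q_t(w)}\lambda\,\varphi_w(x_t)^\top G_t(w)^{-1}\varphi_w(x_t)=1-\frac{\det G_{t-1}(w)}{\det G_t(w)}\le\log\frac{\det G_t(w)}{\det G_{t-1}(w)}.$$
Bound the remaining factor $q_t(w)$ by $1/\alpha$ and sum over $t$. The bound in expectation follows because $\sum_t\zeta_t\le T$ on the exceptional event. $\square$

## B Proof of Lemma 2

(a) Fix $w$ and write $\varphi=\varphi_w$. Let $B_0=I$ and $B_i=B_{i-1}+\sigma^{-2}\varphi(z_i)\varphi(z_i)^\top$, where $z_i\in\mathbb X$ maximizes $\varphi(z)^\top B_{i-1}^{-1}\varphi(z)$. Then $\log\det B_T\le2\gamma_T^{\mathbb X}$. The successive maxima are nonincreasing, so (2) applied to this slice gives
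$$\max_x\varphi(x)^\top B_T^{-1}\varphi(x)\le\frac{C_1\gamma_T^{\mathbb X}}{4T}\le\frac{2\lambda\gamma_T^{\mathbb X}}T.$$
Here we used $C_1/8\le1+\sigma^2\le\lambda$. With $H=G_T(w)-I$, monotonicity and concavity of $\log\det$ give
$$\log\det G_T(w)\le\log\det(B_T+H)\le\log\det B_T+\mathrm{tr}(B_T^{-1}H)\le2\gamma_T^{\mathbb X}\Big(1+\frac1T\sum_tq_t(w)\Big).$$
Average over $w$, using $\sum_wp(w)q_t(w)=1$.

(b) Let $\eta_t=\sigma^2_{t-1}(x_t,w_t)\in[0,1]$. Jensen's inequality gives $\zeta_t\le\mathbb E[\eta_t\mid\mathcal G_t]$, so the first claim follows from (2). Since $e^{-\eta}\le1-\eta/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\zeta_i/2-\eta_i)$ is a supermartingale. Markov's inequality and (2) give the second claim. $\square$

## C Proof of Lemma 3

Use the representation (3), and let $q(Z)=q_{f,x}$ be the minimizer. Talagrand's inequality [18] states that any law $\mu$ can be coupled with the standard Gaussian law $\mu_0$ so that $\mathbb E\|Y-Z\|^2\le2\,\mathrm{KL}(\mu\|\mu_0)$, where $Y\sim\mu$ and $Z\sim\mu_0$. Take $\mu=\mu_0(\cdot\mid E)$, whose divergence is $\log(1/P_{t-1}(E))$. By (3),
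$$F(Y)-F(Z)\le\langle g_{q(Z)},Y-Z\rangle.$$
Since $\mathbb E\|g_{q(Z)}\|^2=\tilde s^2_{t-1}(x)$, the Cauchy–Schwarz inequality proves the first claim.

The second claim is the first applied to $E=\{F-\mathbb EF>a\tilde s_{t-1}(x)\}$. The third is the Gaussian Poincaré inequality $\mathrm{Var}F\le\mathbb E\|\nabla F\|^2$ [4], because $\nabla F(Z)=g_{q(Z)}$ wherever the Lipschitz function $F$ is differentiable. $\square$

## D Proof of Lemma 4

For Tail-UCB, (4) gives $\mathbb Ee_t^2\le2\delta/T$. Hence $\mathbb E\Delta_t^2\le8\beta\,\mathbb E\zeta_t+16\delta/T$, and the claim follows from $\beta\le4\ell$ and $\delta\le1/2$.

For Tail-TS, condition on the past and drop the index $t-1$. Since $c_{f'}(x_t)\ge c_{f'}(x_*)$,
$$0\le\Delta_t\le[c_f(x_*)-c_{f'}(x_*)]+[c_{f'}(x_t)-c_f(x_t)].$$
Exchanging $f$ and $f'$ shows that the two brackets have the same law. Therefore
$$\mathbb E\Delta_t^2\le8\,\mathbb E\big(c_{f'}(x_t)-\bar c(x_t)\big)_+^2+8\,\mathbb E\big(\bar c(x_t)-c_f(x_t)\big)^2.$$
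As $x_t$ is independent of $f$, Lemma 3 bounds the last expectation by $\mathbb E\tilde s^2(x_t)=\mathbb E\zeta_t$. By the tail bound of Lemma 3, the other expectation is at most
$$2\ell\,\mathbb E\tilde s^2(x_t)+\sum_x\mathbb E\Big[\big(c_{f'}(x)-\bar c(x)\big)_+^2-2\ell\tilde s^2(x)\Big]_+\le2\ell\,\mathbb E\zeta_t+2|\mathbb X|e^{-\ell}.$$
Finally, $2|\mathbb X|e^{-\ell}\le1/T$ and $\ell\ge1$. $\square$

## E Proof of Lemma 5

Split the frequency as $\xi=(\omega,\omega')\in\mathbb R^m\times\mathbb R^n$. Let $S$ be the spectral density of $\kappa$, and write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

**Step 1: the dominating kernel.** Let $M$ be the Fourier transform of $(1+|y|^2)^{-\nu-(m+n)/2}$ on $\mathbb R^n$. It is a Matérn function, so $|M(u)|\le Ce^{-|u|/2}$. Tiling $\mathbb R^n$ by cubes of side $1/\langle\omega\rangle$ shows that
$$\max_w\sum_{w'}p(w')\,\big|M(\langle\omega\rangle(w-w'))\big|\le C\,\bar p(1/\langle\omega\rangle).$$
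Let $a:\mathbb W\to\mathbb C$. Apply the upper bound on $S$, substitute $\omega'=\langle\omega\rangle y$, and use $2|a(w)a(w')|\le|a(w)|^2+|a(w')|^2$. This gives
$$\begin{aligned}\int S(\omega,\omega')\Big|\sum_wp(w)a(w)e^{i\omega'\cdot w}\Big|^2d\omega'&\le C\langle\omega\rangle^{-2\nu-m}\sum_{w,w'}p(w)p(w')\,a(w)\overline{a(w')}\,M(\langle\omega\rangle(w-w'))\\&\le S_p(\omega)\sum_wp(w)|a(w)|^2,\end{aligned}$$
where
$$S_p(\omega)\triangleq C\langle\omega\rangle^{-2\nu-m}\,\bar p(1/\langle\omega\rangle).$$
Take $a(w)=\sum_xu(x,w)e^{i\omega\cdot x}$ and integrate over $\omega$. This verifies Definition 1 with every $k_w$ equal to the stationary kernel of spectral density $S_p$.

We use the feature map $\varphi(x)=(\omega\mapsto e^{i\omega\cdot x})$ in $L^2(S_p)$, regarded as a real Hilbert space. It satisfies $\|\varphi(x)\|^2\le C$.

**Step 2: approximation on one cube.** Let $Q$ have center $z$ and side $\rho\le1$. Fix an integer $d_0>\nu+n/2$. For $x\in Q$, approximate $\varphi(x)$ by
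$$e^{i\omega\cdot z}\,\mathbf 1\{\langle\omega\rangle\le1/\rho\}\sum_{j<d_0}\frac{(i\omega\cdot(x-z))^j}{j!}.$$
As $x$ varies, these functions lie in a subspace $E_Q$ of dimension at most $C$.

If $\langle\omega\rangle\le1/\rho$, the error is at most $C(\rho\langle\omega\rangle)^{d_0}$. In this range, covering a larger cube by cubes of side $\rho$ gives $\bar p(1/\langle\omega\rangle)\le2^n(\rho\langle\omega\rangle)^{-n}\bar p(\rho)$. If $\langle\omega\rangle>1/\rho$, the error has modulus 1 and $\bar p(1/\langle\omega\rangle)\le\bar p(\rho)$. Since $2d_0-n>2\nu$,
$$\mathrm{dist}(\varphi(x),E_Q)^2\le C\,\bar p(\rho)\int\min\{1,(\rho\langle\omega\rangle)^{2d_0-n}\}\,\langle\omega\rangle^{-2\nu-m}\,d\omega\le C\,h(\rho).$$

**Step 3: the determinant.** Let $\Pi$ be the orthogonal projection onto the sum of the $\mathcal N$ subspaces $E_Q$, and let $H=G_T(w)-I$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Using also $\lambda\ge1$,
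$$\begin{aligned}\log\det G_T(w)&\le\mathrm{rank}(\Pi)\log(1+\mathrm{tr}H)+\mathrm{tr}((I-\Pi)H)\\&\le C\mathcal N\log\Big(1+C\sum_tq_t(w)\Big)+C\sum_tq_t(w)h(\rho_t).\end{aligned}$$
Average over $w$, apply Jensen's inequality to the logarithm, and use $\log(1+CT)\le C\ell$. $\square$

## F Proof of Lemma 6

We show that a small shift of $f$ moves the maximizer close to any given near-optimal cube.

**Step 1: the shift.** Let $\|\cdot\|_\kappa$ be the norm of the reproducing kernel Hilbert space of $\kappa$. By the assumption on $S$, it is equivalent to the Sobolev norm of order $s=\nu+(m+n)/2$ on $\mathbb R^{m+n}$. Let $R=\sqrt{1+m/4}$, and let $Q$ be a cube of the partition with center $z$. We claim that there is a function $b$, independent of $w$ on $\mathbb X\times\mathbb W$, that satisfies on this set
$$b\ge1\ \text{ if }x\in Q,\qquad b\le0\ \text{ if }|x-z|\ge Rr,\tag{5}$$
and has $\|b\|_\kappa^2\le CA/h(r)$. We give two constructions satisfying (5).

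For the first, multiply $R^2-|x-z|^2/r^2$ by a fixed smooth, compactly supported function equal to 1 on $[0,1]^{m+n}$. The squared norm is at most $Cr^{-4}$.

For the second, fix a smooth $\psi$ on $\mathbb R^m$ that equals 1 on $[-\frac12,\frac12]^m$ and vanishes for $|u|\ge R$. Fix a smooth $\chi$ supported in $[-1,1]^n$ with $\sum_{j\in\mathbb Z^n}\chi(\cdot-j)=1$. Let $J$ be the set of $j$ such that $\chi(w/r-j)\ne0$ for some $w\in\mathbb W$. Then $|J|\le CN(r)$. The function
$$g(u,u')=\psi(u)\sum_{j\in J}\chi(u'-j)$$
has derivatives up to order $\lceil s\rceil$ bounded by $C$, and its support has volume at most $CN(r)$. Hence $\|g\|^2_{H^s}\le CN(r)$. Put $b(x,w)=g((x-z)/r,\,w/r)$, which equals $\psi((x-z)/r)$ for $w\in\mathbb W$. Since $r\le1$, scaling gives
$$\|b\|^2_{H^s}\le r^{m+n-2s}\|g\|^2_{H^s}\le Cr^{-2\nu}N(r).$$

The better of the two constructions has squared norm at most $Cr^{-2\nu}\min\{N(r),r^{2\nu-4}\}\le CA/h(r)$, as claimed. For $C_2$ large enough, the hypothesis of the lemma gives $\|2\epsilon b\|_\kappa^2\le1/\ell$.

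**Step 2: change of measure.** Let $B_Q$ be the set of functions whose selected CVaR maximizer lies within distance $Rr$ of $z$. Suppose that $Q$ contains some $x\in\mathbb X$ with $c_f(x)\ge c_f(x_*)-\epsilon$. By (5), $c_{f+2\epsilon b}(x)\ge c_f(x_*)+\epsilon$, whereas $c_{f+2\epsilon b}(x')\le c_f(x_*)$ whenever $|x'-z|\ge Rr$. Hence $f+2\epsilon b\in B_Q$.

By the Cameron–Martin formula, the law of $f+2\epsilon b$ has density $\exp(Y-\frac12\mathrm{Var}Y)$ with respect to that of $f$. Here $Y$ is a centered Gaussian with $\mathrm{Var}Y\le\|2\epsilon b\|_\kappa^2\le1/\ell$. Hölder's inequality with exponent $\ell$ gives
$$P(f+2\epsilon b\in B_Q)\le e^{(\ell-1)\mathrm{Var}Y/2}\,P(f\in B_Q)^{1-1/\ell}\le\sqrt e\,P(f\in B_Q)^{1-1/\ell}.$$
Any point lies within distance $Rr$ of at most $C$ centers, so $\sum_QP(f\in B_Q)\le C$. At most $|\mathbb X|$ cubes meet $\mathbb X$. Summing over them and applying Hölder's inequality again, the expected count is at most
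$$\sqrt e\,|\mathbb X|^{1/\ell}\Big(\sum_QP(f\in B_Q)\Big)^{1-1/\ell}\le C.\qquad\square$$

## G Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $U=\mathbb E\sum_t\Delta_t^2$, which is finite. Apply Lemma 1 with $\delta=1/T$ and the family of Lemma 5. Since $\lambda\le C\ell$, Lemma 4 gives
$$U\le\frac{C\ell^2}\alpha\,(\mathbb E\Lambda_T+1).\tag{6}$$

Let $J=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j}$ for $0\le j\le J$. The *level* $j(t)$ of iteration $t$ is the largest $j\in\{1,\dots,J\}$ with $\Delta_t\le\epsilon_j$, or 0 if there is none. Then
$$\epsilon_{j(t)}^2\le4\Delta_t^2+T^{-2}.\tag{7}$$
Let $r_j$ be the smallest $r\in\{1,\frac12,\dots\}$ with $h(r)\ge C_2A\ell\epsilon_j^2$, or 1 if there is none. This is well defined because $h(r)\to0$ as $r\to0$. In both cases,
$$h(r_j/2)<C_2A\ell\epsilon_j^2.$$
The designs of level $j$ are covered by a number of cubes of side $r_j$ whose expectation is at most $C$. This is trivial if $r_j=1$, which includes $j=0$. Otherwise it follows from Lemma 6.

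Let $k\ge1$ be an integer, and split each of these cubes into $(2k)^m$ cubes of side $r_j/(2k)$. The total number $\mathcal N$ of small cubes over all levels has $\mathbb E\mathcal N\le C\ell k^m$. Since $\bar p$ is nondecreasing,
$$h(r_j/(2k))\le k^{-2\nu}h(r_j/2)\le C_2k^{-2\nu}A\ell\epsilon_j^2.$$
Lemma 5 is a deterministic statement, so it applies to this random cover. With (7), it gives
$$\mathbb E\Lambda_T\le C\ell^2k^m+Ck^{-2\nu}A\ell\,(U+1).$$
Substituting into (6), we obtain, for a constant $C_3\ge1$,
$$U\le\frac{C\ell^4k^m}\alpha+C_3\,k^{-2\nu}\,\frac{A\ell^3}\alpha\,(U+1).$$
Choose $k=\lceil(2C_3A\ell^3/\alpha)^{1/(2\nu)}\rceil$. The last term is then at most $(U+1)/2$, so
$$U\le\frac{C\ell^4}\alpha\Big(\frac{A\ell^3}\alpha\Big)^{m/(2\nu)}.$$
The Cauchy–Schwarz inequality gives $R_T^{\rm Bayes}\le\sqrt{TU}$. $\square$

**Corollary 1.** Let $a=\min\{\nu,1\}/2$ and $\eta=1/\lceil T^{1/a}\rceil$. Let $\mathbb X$ be the grid of mesh $\eta$ in $[0,1]^m$. Let $p$ be the law of $W$ with its coordinates rounded down to multiples of $\eta$, and let $\mathbb W$ be its support.

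By Kolmogorov's continuity theorem, the $a$-Hölder seminorm of $f$ on the unit cube has finite mean. Hence
$$\Omega\triangleq\sup_{\|z-z'\|_\infty\le\eta}|f(z)-f(z')|$$
satisfies $\mathbb E\Omega\le C/T$. Rounding $x$ and $W$ changes CVaR by at most $\Omega$. So the Bayesian regret in the continuous problem exceeds that on the grid by at most $2T\,\mathbb E\Omega\le C$. Also $\ell=O(\log T)$.

It remains to bound $A$ uniformly in $T$.

- If $\nu\ge2$, then $A=1$.
- If $W$ has finite support, then $A$ is at most the size of that support.
- If $W$ has density at most $A_0$, then $\bar p(r)\le A_0(r+\eta)^n$ and $N(r)\le(2/\max\{r,\eta\})^n$. Hence $A\le4^nA_0$.

Theorem 3 completes the proof. $\square$

## H Proof of Theorem 4

We encode $L$ parallel bandit problems, as in [1], in the tail of $f$, and use the change-of-measure argument of [2].

**The instance.** Let $M=d/\alpha\ge2$, and identify $[M]$ with $[1/\alpha]\times[d]$. Let $\mathbb X=[M]^L$, and let $p$ be uniform on $\mathbb W=[L]\times[1/\alpha]$. For a standard Gaussian $Z$, define $u$ by $P(|Z|>u)=1/(2M)$. Then $1\le u^2\le2\log(2M)$. Define $s$ by
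$$su=\sigma\sqrt{ML/(128T)}.$$
The assumption on $T$ gives $s\le su<1/3$.

Let $\xi\sim\mathcal N(0,1)$ and $\theta_{l,i}\sim\mathcal N(0,s^2)$, for $l\in[L]$ and $i\in[M]$, be independent. Set
$$f(x,(l,j))=\begin{cases}\theta_{l,x_l}&\text{if the first component of }x_l\text{ is }j,\\ \xi&\text{otherwise.}\end{cases}$$
Each slice has rank at most $d+1$, which gives the bound on $\gamma_T^{\mathbb X}$. CVaR is the mean of the $L$ smallest values of $f(x,\cdot)$, and at least $L$ of the values equal $\xi$. Therefore
$$c_f(x)=\frac1L\sum_{l\le L}\min\{\theta_{l,x_l},\xi\}.$$

**Events with a gap.** Define
$$E_{l,0}=\{\xi\ge1,\ |\theta_{l,j}|\le su\text{ for all }j\},$$
$$E_{l,i}=\{\xi\ge1,\ \theta_{l,i}/s\in[u+1/u,\,u+2/u],\ |\theta_{l,j}|\le su\text{ for all }j\ne i\}.$$
For fixed $l$, these events are disjoint. Let $P_{l,i}$ and $\mathbb E_{l,i}$ denote conditioning on $E_{l,i}$. With $\phi$ the standard Gaussian density,
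$$P(Z\in[u+1/u,\,u+2/u])\ge\frac{\phi(u+2/u)}u\ge e^{-4}\frac{\phi(u)}u\ge\frac{e^{-4}}{4M}.$$
Also $(1-\frac1{2M})^M\ge\frac12$. Thus $P(E_{l,0}\mid\xi\ge1)\ge\frac12$, and $P(E_{l,i})\ge c_0/M$ for $i\ge1$, where $c_0>0$ is absolute.

On $E_{l,i}$ we have $\theta_{l,i}\le3su<\xi$, so choosing $x_l\ne i$ costs at least $s/(uL)$. Every coordinate contributes nonnegative regret, and hence
$$\mathbb E\Delta_t\ge\frac{c_0s}u\cdot\frac1{ML}\sum_{l\in[L],\,i\in[M]}P_{l,i}(x_{t,l}\ne i).\tag{8}$$

**Change of measure.** Let $n_{l,i}$ be the number of queries that measure $\theta_{l,i}$. Couple the parameters under $P_{l,0}$ and $P_{l,i}$ so that only $\theta_{l,i}$ differs. It differs by at most $4su$. By convexity and the chain rule, the laws of the history satisfy
$$\mathrm{KL}(P_{l,0}\,\|\,P_{l,i})\le8s^2u^2\sigma^{-2}\,\mathbb E_{l,0}\,n_{l,i}.$$
Moreover,
$$\sum_{l,i}\mathbb E_{l,0}\,n_{l,i}\le2\sum_{l,i}\mathbb E[n_{l,i}\mid\xi\ge1]\le2T.$$
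The average divergence over $(l,i)$ is therefore at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

The average of $P_{l,0}(x_{t,l}=i)$ over $(l,i)$ is $1/M\le1/2$. So the average in (8) is at least $1/4$. Summing over $t$ gives
$$R_T^{\rm Bayes}\ge\frac{c_0T\,su}{4u^2}\ge\frac{c\,\sigma\sqrt{MLT}}{\log(2M)}.\qquad\square$$
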